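# Clearing Markets With Buying Rights: Algorithms and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one round of the market of Loebl, Jedličková and Černý, in which $n$ buyers use money and tradable buying rights to acquire $V$ indivisible items. Their main theorem states that, for subadditive utilities and "valid" endowments, an auction gives every trader a $1-\epsilon$ fraction of her optimal utility. We show that this is impossible in general for $\epsilon<1/6$, and we prove the following in its place. (i) An algorithm with $O(n\log(2+V/n))$ steps clears the market exactly, at any prescribed ratio of the two prices. For concave utilities it finds an exact equilibrium whenever one with that ratio exists. For subadditive utilities it guarantees the fraction $5/6$ if no buyer values the supply above half of her money, $4/5$ for all valid endowments, and $1/2$ for all endowments in general position. (ii) The constant $5/6$ is best possible, and so is $1/2$ as a guarantee for all price ratios. (iii) For valid endowments and arbitrary monotone utilities, a fully polynomial scheme comes within $\epsilon$ of the best fraction attainable in the given market at or above the opening prices of the auction.

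**Keywords:** market equilibrium, buying rights, subadditive utilities, rationing

## 1 Introduction

When an essential resource stays scarce for a long time, a free market directs it to those who can pay the most. An authority may prefer another division and still lack the means to collect and deliver the resource. It can instead issue buying rights, require one right for each purchased item, and let the rights be traded. Buyers who take more than their share then compensate those who take less.

This mechanism was introduced in [1]. Loebl, Jedličková and Černý [2] analyze it for myopic traders, who optimize each round separately. To run a round, the authority needs prices at which the supply is sold and no trader would much prefer another basket. We ask how closely, and how quickly, this can be achieved.

### 1.1 Preliminaries

We use the terminology of [2]. A single round is a *Market*. Its commodities are the indivisible *Good* and *Right* and the divisible *Money*. Sellers bring Good, and buyers bring Money and Right. No buyer may leave with more Good than Right. In *Restricted Trading*, the proceeds from selling Right cannot be spent on Good in the same Market.

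Theorem 1 of [2] concerns subadditive utilities and *valid* endowments (Definition 2 below). It states that an ascending auction, opening at price $1$ for both Good and Right, stops within $n^2(\log_2V)(1+\log_{1+\epsilon}m)$ steps, where $m$ is the buyers' total endowment. At termination the two prices are equal, every basket exhausts its owner's budget up to one unit of Money, and every trader has at least $1-\epsilon$ times her optimal utility.

### 1.2 Main Contributions

That statement needs a correction. For each $\epsilon<1/6$ there is a valid Market in which no such outcome exists (**Theorem 3** and Remark 1). Our positive results replace it in two ways. Both exhaust every budget exactly, apply to both kinds of Trading, and let the authority prescribe the ratio of the prices.

*First,* **Theorem 1** gives an algorithm with $O(n\log(2+V/n))$ steps, independent of the amounts of Money. For concave utilities it removes both the error $\epsilon$ and the validity assumption: it finds an optimal solution whenever one with the prescribed ratio exists. For subadditive utilities the guarantees and their limits are as follows.

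| Endowments | Guaranteed fraction | No guarantee can exceed |
|---|---|---|
| Value of the supply at most $\rho\le 1/2$ times each buyer's Money | $\frac{2+\rho}{2+2\rho}\ge\frac56$ | $\frac{2+\rho}{2+2\rho}$ |
| Valid | $4/5$ | $5/6$ |
| Arbitrary, in general position | $1/2$ | $1/2$ over all price ratios; $\frac{\sqrt5-1}{2}$ for each fixed ratio |

The first row covers the valid Markets in which each buyer can pay for her whole Claim at the opening prices. For these Markets, the least error that can always be achieved is exactly $1/6$.

*Second,* **Theorem 2** gives an approximation scheme, nearly linear in $n$, for the best fraction attainable in a given valid Market at or above the opening prices. It needs only monotone utilities. In particular, it delivers the guarantees announced in [2] whenever an optimal solution exists in the price range of the auction.

## 2 Related Work

The closest work is [2], from which we take the model, the measure of approximation, and the idea of pricing an item of Good together with an item of Right. Its auction is of the type introduced by Garg and Kapoor [3]. A version with divisible Good and non-myopic traders is solved in [4].

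Deng, Papadimitriou and Safra [5] approximate equilibria with a bounded number of indivisible goods and linear utilities. Cole and Rastogi [6] treat smooth Fisher markets. It is well known that exact equilibria can fail to exist beyond gross substitutes [7]. For identical items and subadditive valuations, welfare guarantees have been obtained through posted prices [8] and through two prices per item [9]. Brânzei et al. [10] approximate optimal envy-free pricing in multi-unit markets with budgets, allowing unsold items, and observe that equal budgets can prevent clearing. We keep a single price per commodity, sell everything, and bound the loss of each buyer.

Several of our tools are standard. Allocating identical items among concave utilities by selecting the largest marginal values is classical, and we use the selection algorithm of Frederickson and Johnson [11] (see also [12]). Perturbed or generic budgets are used in [13, 14]. Our approximation scheme uses rounding in the manner of [15] and reduces clearing to interval subset sum, a connection made in [16]. The main new ingredient is a monotone sequence of substitute marginal values for a subadditive buyer, each computed from two evaluations of her utility.

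## 3 Market Model

There are $n$ buyers, and the sellers offer $V\ge1$ items of Good. Buyer $b$ has $M_b>0$ units of Money, a Claim $D_b$, and $R_b$ items of Right, where $\sum_bR_b=V$. We put $m=\sum_bM_b$ and write $t^+=\max\{t,0\}$.

Sellers value only Money. Each buyer's utility for Money is linear with positive slope, and we scale the slope to $1$. Her utility for $x$ items of Good and $y$ units of Money is then $v_b(x)+y$, where $v_b$ is monotone and $v_b(0)=0$. We call $v_b$ *subadditive* if $v_b(x+x')\le v_b(x)+v_b(x')$, and *concave* if $v_b(k)-v_b(k-1)$ is non-increasing in the integer $k$.

Let $p$ and $q$ be the prices of Good and Right, and let $c=p+q\ge0$. The authority prescribes a *share* $\lambda\in[0,1)$, and we set $q=\lambda c$ and $p=(1-\lambda)c$. The choice in [2] is $\lambda=1/2$. The wealth of $b$, and her utility from buying $k$ items and keeping the rest as Money, are
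$$W_b(c)=M_b+\lambda cR_b,\qquad U_b(k,c)=W_b(c)+v_b(k)-ck.$$

A quantity $k\in\{0,\dots,V\}$ is *feasible* for $b$ if $ck\le W_b(c)$ and, in Restricted Trading, also $pk\le M_b$. Put $g_{b,k}=k-\lambda R_b$ in ordinary Trading and $g_{b,k}=k-\lambda\min\{k,R_b\}$ in Restricted Trading. Then $k$ is feasible exactly when $c$ is at most the *limit price*
$$\ell_{b,k}=M_b/g_{b,k}^+ ,$$
where $M_b/0=\infty$. Limit prices are non-increasing in $k$, strictly decreasing once finite, and satisfy $\ell_{b,k}\ge M_b/k$.

Let $\mathrm{OPT}_b(c)$ be the maximum of $U_b(k,c)$ over feasible $k$. Taking $k=0$ shows that $\mathrm{OPT}_b(c)\ge W_b(c)$.

**Definition 1 (Solution).** A *solution* consists of a price $c$ and feasible quantities $x_b$ with $\sum_bx_b=V$. It is *$\alpha$-optimal* if $U_b(x_b,c)\ge\alpha\,\mathrm{OPT}_b(c)$ for every $b$, and *optimal* if it is $1$-optimal.

Buyer $b$ receives $x_b$ items each of Good and Right, and $W_b(c)-cx_b$ units of Money. Each seller receives $p$ per item, which is optimal for him. These baskets partition the endowments, and each costs exactly as much as its owner's endowment. In particular, $pV\le m$.

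In [2], a comparison basket may contain at most $m$ units of Money. We omit this cap, so an $\alpha$-optimal solution in our sense is also one in theirs.

**Definition 2 (Endowments).** A Market is

- *$\rho$-funded* if $v_b(V)\le\rho M_b$ for every $b$;
- *valid* [2] if, for every $b$, we have $M_b>4R_b$, $v_b(x)\ge2x$ for $x\le R_b$, $v_b(x)<x$ for real $x\ge M_b/2$, and $v_b$ is constant from $D_b$ on;
- in *general position*, for the given share and kind of Trading, if no two buyers have a finite limit price in common.

By monotonicity, a valid Market satisfies
$$v_b(z)\le\max\{M_b/2,\,z\}\quad\text{for all }b,z.\tag{1}$$
It is $1/2$-funded if $2D_b\le M_b$ for all $b$. General position excludes only finitely many hyperplanes of vectors $(M_b)_b$, so arbitrarily small gifts of Money achieve it.

An evaluation of a utility, a comparison, or an arithmetic operation (including rounding) counts as one step. We omit $b$ and $c$ from the notation when they are fixed.

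## 4 Selection Algorithm for Solving the Market

The algorithm is told which of four regimes applies. Each regime has its own error $\epsilon$.

- **(A)** Utilities are concave; $\epsilon=0$.
- **(B)** Utilities are subadditive and the Market is $\rho$-funded with $0<\rho\le1/2$; $\epsilon=\rho/(2+2\rho)$.
- **(C)** Utilities are subadditive and the Market is valid; $\epsilon=1/5$.
- **(D)** Utilities are subadditive and the Market is in general position; $\epsilon=1/2$.

**Willingness to pay.** For each buyer we define numbers $w_1\ge\dots\ge w_V\ge0$. In (A), $w_k=v(k)-v(k-1)$. In the other regimes, let $\hat w_1=v(1)$, and for $k\ge2$ let
$$
\hat w_k=\begin{cases}
\min\left\{v(1),\ \dfrac{\epsilon M}{k-1},\ \dfrac{(M-2v(k-1)/\rho)^+}{k-1}\right\}&\text{in (B)},\\[3mm]
\min\left\{v(1),\ \dfrac{\epsilon M}{k-1}\right\}&\text{in (C)},\\[3mm]
\min\left\{v(1),\ \dfrac{M}{(2(k-1)-\lambda R)^+}\right\}&\text{in (D)}.
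\end{cases}
$$
We put $w_k=\hat w_k$, except that in (C) we put $w_k=\max\{\hat w_k,1\}$ for $k\le R$.

**Bids.** The $k$-th bid of $b$ is $t_{b,k}=\min\{w_{b,k},\ell_{b,k}\}$. It is *capped* if $\ell_{b,k}<w_{b,k}$. Bids are ordered by decreasing value. Among equal values, capped bids come first, and remaining ties are broken by buyer and then by increasing $k$.

**Clearing.** The first $V$ bids are accepted. The price $c$ is the value of the last accepted bid, and $x_b$ is the number of accepted bids of $b$.

### 4.1 Analysis of the Algorithm

We use one published result [11; 12, Section 4]. Given constant-time access to $n$ sorted lists, one can determine in $O(n\log(2+V/n))$ steps how many of the first $V$ elements of their union lie in each list.

**Theorem 1.** *For every share $\lambda\in[0,1)$ and both kinds of Trading, the algorithm returns a solution in $O(n\log(2+V/n))$ steps. The following holds.*

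1. *In regime (A), the solution is optimal whenever an optimal solution with share $\lambda$ exists. One exists if the Market is $1$-funded or in general position.*
2. *In regime (B), the solution is $\frac{2+\rho}{2+2\rho}$-optimal, and hence $5/6$-optimal.*
3. *In regime (C), the solution is $4/5$-optimal.*
4. *In regime (D), the solution is $1/2$-optimal.*

*Proof.* The argument has five lemmas. Call the run *regular* if no rejected capped bid has value $c$.

**Lemma 1.** *The algorithm returns a solution within the stated time, and $c\le w_{b,x_b}$ whenever $x_b\ge1$. If the run is regular and $x_b+1$ is feasible for $b$, then $c\ge w_{b,x_b+1}$.*

*Proof.* Each buyer's bids are non-increasing. If $t_k=t_{k+1}$ and the latter is capped, then $w_k\ge w_{k+1}>t_k$, so the former is capped too. Thus her bids form a sorted list in our order. Any entry can be computed on demand in $O(1)$ steps, so the selection result applies. The price is the least of the values $t_{b,x_b}$ with $x_b\ge1$.

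The inequality $c\le t_{b,x_b}$ gives feasibility and $c\le w_{b,x_b}$. Finally, let $k=x_b+1$ be feasible, so that $t_{b,k}\le c\le\ell_{b,k}$. If $w_{b,k}>c$, this rejected bid is capped and has value $c$. ∎

**Lemma 2.** *In (C) we have $c\ge1$. The run is regular in (B), (C) and (D), and also in (A) if the Market is $1$-funded or in general position.*

*Proof.* In (C), the $V$ bids with $k\le R_b$ have $w_{b,k}\ge1$ and $\ell_{b,k}\ge M_b/k>4$. Hence $c\ge1$.

Suppose the $k$-th bid of some buyer is rejected, capped, and of value $c$. The last accepted bid precedes it and has the same value, so it is capped as well. This gives two equal finite limit prices, necessarily of different buyers. The Market is therefore not in general position.

We also have $c<w_k$ and $ck=\ell_kk\ge M$. Each remaining case contradicts the latter inequality:

- In a $1$-funded Market in (A), $ck<kw_k\le v(k)\le M$.
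- In (B), $ck\le v(1)+\epsilon M<M$.
- In (C), $w_k>c\ge1$ implies $w_k=\hat w_k$ and $v(1)>1$. Then $v(1)\le M/2$ by (1), and again $ck\le v(1)+\epsilon M<M$. ∎

**Lemma 3.** *In (A), a regular run returns an optimal solution. If the run is not regular, there is no optimal solution with share $\lambda$.*

*Proof.* We have $U(k)-U(k-1)=w_k-c$. In a regular run, Lemma 1 shows that this is non-negative for $k\le x$ and non-positive for feasible $k>x$. So $x$ is optimal.

Otherwise, take the $V$ accepted bids and a rejected capped bid of value $c$. By the tie-breaking rule, all $V+1$ of them have $w>c$ and $\ell\ge c$. At any price $c'\le c$, the buyers' optimal quantities therefore sum to at least $V+1$. At a price $c'>c$, an optimal quantity $k\ge1$ of $b$ requires $t_{b,k}\ge c'$. Fewer than $V$ bids exceed $c$, so the optimal quantities sum to less than $V$. ∎

In the next two lemmas we work in (B), (C) or (D), and fix a buyer who receives $x$ items.

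**Lemma 4.** *If $z<x$, then $U(z)-U(x)\le\epsilon\,\mathrm{OPT}$.*

*Proof.* Suppose first that $c\le\hat w_x$. In all three regimes this gives $c\le v(1)$ and $c(x-1)\le\epsilon W$. For $1\le z\le x$, monotonicity yields
$$U(z)-U(x)\le c(x-1)\le\epsilon\,\mathrm{OPT}.$$
The case $z=0$ follows from $U(0)\le U(1)$.

If $c>\hat w_x$, Lemmas 1 and 2 show that we are in (C), with $c=1$ and $x\le R<M/4$. Then $U(z)-U(x)\le x$, while $\mathrm{OPT}\ge U(x)\ge M+2x-x\ge5x$. ∎

**Lemma 5.** *If $z>x$ is feasible, then $U(z)-U(x)\le\epsilon\,\mathrm{OPT}$.*

*Proof.* If $c\ge v(1)$, then $v(z)\le v(x)+(z-x)v(1)$ gives $U(z)\le U(x)$. So assume $c<v(1)$. By Lemmas 1 and 2, $c\ge w_{x+1}\ge\hat w_{x+1}$. Hence $x\ge1$, and $c$ is at least one of the terms other than $v(1)$ in the definition of $\hat w_{x+1}$.

In (D) this means $2cx\ge W$. Since $cz\le W$, we get $z\le2x$ and $v(z)\le2v(x)$. Thus $U(z)\le2v(x)+W-cx\le2U(x)$, which suffices.

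Put $H=\rho M$ in (B) and $H=M/2$ in (C). We may assume $v(z)\le H$. This is automatic in (B). If it fails in (C), then (1) and $c\ge1$ give $U(z)\le U(0)$, and Lemma 4 applies.

Let $\alpha=1-\epsilon$ and $\sigma=1-2\epsilon$. In both regimes $\epsilon M\ge H/3$, and in (B) we have $\sigma=2\epsilon/\rho=1/(1+\rho)$. It suffices to show that $\Delta=U(x)-\alpha U(z)$ is non-negative. Since $W\ge M$,
$$\Delta\ge\epsilon M+v(x)-\alpha v(z)+c(\alpha z-x).\tag{2}$$

*Case 1: $z<2x$.* Here $x\ge2$ and $v(z)\le v(x)+v(x-1)\le 2v(x)$. These two bounds give, respectively,
$$v(x)-\alpha v(z)\ge\epsilon v(x)-\alpha v(x-1)\ge-\sigma v(x-1)$$
and
$$v(x)-\alpha v(z)\ge-\sigma v(z)/2\ge-\sigma H/2.$$
Also $\alpha z-x\ge\alpha-\epsilon x\ge-\epsilon(x-1)$. With $h=\min\{v(x-1),H/2\}$, inequality (2) gives
$$\Delta\ge\epsilon\bigl(M-c(x-1)\bigr)-\sigma h.$$
In (B), $c\le w_x$ implies $c(x-1)\le(M-2v(x-1)/\rho)^+=M-2h/\rho$. Hence $\Delta\ge(2\epsilon/\rho-\sigma)h=0$. In (C), both alternatives in the proof of Lemma 4 give $c(x-1)\le M/4$. Hence $\Delta\ge\frac15\cdot\frac{3M}4-\frac35\cdot\frac M4=0$.

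*Case 2: $z\ge2x$ and $cx\ge\epsilon M$.* Let $j=\lfloor z/x\rfloor\ge2$. Then $v(z)\le(j+1)v(x)$ and $c(\alpha z-x)\ge(\alpha j-1)\epsilon M$. By (2),
$$\Delta\ge\alpha j\epsilon M-\Bigl(\alpha-\frac1{j+1}\Bigr)H\ge\Bigl(\frac{\alpha j}3-\alpha+\frac1{j+1}\Bigr)H.$$
The last bracket equals $(1-\alpha)/3$ for $j=2$ and is positive for $j\ge3$.

*Case 3: $z\ge2x$ and $cx<\epsilon M$.* We must be in (B), with $c$ at least the third term of $\hat w_{x+1}$. That is, $cx\ge\frac2\rho(H/2-v(x))^+$. Since $\epsilon M=\sigma H/2$, we have $\epsilon M-\alpha H=-H/2$. Now (2) gives
$$\Delta\ge\sigma cx-\bigl(H/2-v(x)\bigr)\ge0,$$
because $2\sigma/\rho\ge1$. ∎

Lemma 1 gives the running time, and Lemmas 2 and 3 give item 1. Applying Lemmas 4 and 5 to an optimal quantity $z$ gives $U(x)\ge(1-\epsilon)\mathrm{OPT}$, which proves items 2–4. ∎

## 5 Approximation Scheme for a Given Market

A particular Market may admit a much better solution than Theorem 1 guarantees. We now approximate the best one, assuming only monotone utilities. The Market is either $1/2$-funded, in which case we put $c_0=0$, or valid, in which case we put $c_0=2$. In both cases
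$$v_b(z)\le\tfrac12\max\{M_b,\,c_0z\}.\tag{3}$$

Let $0<\epsilon<1$, $\delta=\epsilon/10$ and $\mu=\min_bM_b$. We set $v_b(z)=v_b(V)$ for $z>V$; allowing such quantities does not change $\mathrm{OPT}_b$.

**Test of a target $\beta\in[2/3,1]$.** The *grid* consists of the prices $(\delta\mu/V)(1-\delta)^{-i}$ for $i=0,1,\dots$. We try every grid price $c$ with $c_0/2\le c\le m/((1-\lambda)V)$.

For each buyer, put $K=W/c$ in ordinary Trading and $K=\min\{W/c,M/p\}$ in Restricted Trading. Round $v$ down to a multiple of $\delta W$, and let $\tilde U$ be the resulting utility. Let $P$ be the maximum of $\tilde U$ over the integers in $[0,K]$. Define
$$Z=\{z\in\mathbb Z:\ 0\le z\le(1-\delta)K,\ \ \tilde U(z)\ge\beta P-7\delta W\},\qquad X=Z+\{0,\dots,\lfloor\delta K\rfloor\}.$$
The test *succeeds* if, at some tried price, there are $x_b\in X_b$ with sum $V$. It then returns that price and those quantities.

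**Search.** We bisect the interval $[2/3,1]$ until its length is at most $\delta$. A success raises the lower end and a failure lowers the upper end. The output is the result of the test at the final lower end.

### 5.1 Analysis of the Scheme

**Theorem 2.** *Let the Market have monotone utilities and be $1/2$-funded ($c_0=0$) or valid ($c_0=2$). Fix a share $\lambda\in[0,1)$ and a kind of Trading. Let $\alpha^*$ be the supremum of those $\alpha$ for which an $\alpha$-optimal solution with $c\ge c_0$ exists. The scheme returns an $(\alpha^*-\epsilon)$-optimal solution in $O(n\epsilon^{-3}L^4)$ steps, where*
$$L=\log_2\frac{2nVm}{(1-\lambda)\epsilon\mu}.$$

*Proof.* At a price $c\ge c_0/2$, inequality (3) gives $v(z)\le\max\{M/2,cz\}$. So any $z\le V$ with $v(z)>cz$ satisfies $cz<v(z)\le M/2$ and is feasible. Therefore
$$U(z,c)\le\mathrm{OPT}(c)\le W(c)+M/2\quad\text{for every }z\le V,\text{ feasible or not}.\tag{4}$$

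**Lemma 6.** *A successful test returns a $(\beta-9\delta)$-optimal solution.*

*Proof.* The returned quantities are at most $K_b$ and sum to $V$, so they form a solution. Each $x\in X$ exceeds some $z\in Z$ by at most $\delta K\le\delta W/c$. Since $P\ge\mathrm{OPT}-\delta W$ and $W\le\mathrm{OPT}$,
$$U(x)\ge\tilde U(z)-\delta W\ge\beta P-8\delta W\ge(\beta-9\delta)\mathrm{OPT}.\qquad∎$$

**Lemma 7.** *If a $\beta$-optimal solution $(c^*,x^*)$ with $c^*\ge c_0$ exists, the test succeeds.*

*Proof.* We first choose a tried price $c$ such that, for every buyer and with $W=W(c)$,
$$x^*\le(1-\delta)K,\qquad |U(z,c)-U(z,c^*)|\le3\delta W\ \text{ for all }z\le\min\{K,V\}.\tag{5}$$
The absolute difference in (5) equals $|c^*-c|\,|z-\lambda R|$.

Suppose no grid price is at most $(1-\delta)c^*$, and take $c=\delta\mu/V$. Then $K\ge M/c\ge V/\delta$, $|c^*-c|\le c$ and $|z-\lambda R|\le V$. These give (5).

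Otherwise, take the largest grid price $c\le(1-\delta)c^*$. Then $c>(1-\delta)^2c^*$, so $c^*-c\le3\delta c$. Both $z$ and $\lambda R$ lie in $[0,W/c]$, which proves the second part of (5).

For the first part, (3) and feasibility give $v(x^*)\le W(c^*)/2$. Since $U(x^*,c^*)\ge\frac23W(c^*)$, we obtain
$$x^*\le\tfrac56W(c^*)/c^*\le\tfrac56W/c\le(1-\delta)W/c.$$
In Restricted Trading we also have $x^*\le M/((1-\lambda)c^*)\le(1-\delta)M/p$. Thus (5) holds again.

Both choices of $c$ are tried, because $c>(1-\delta)^2c^*\ge c_0/2$ and $(1-\lambda)c^*V\le m$. By (4) and (5), $\mathrm{OPT}(c)\le\mathrm{OPT}(c^*)+3\delta W$. Hence
$$\tilde U(x^*)\ge U(x^*,c^*)-4\delta W\ge\beta\,\mathrm{OPT}(c)-7\delta W\ge\beta P-7\delta W.$$
So $x_b^*\in Z_b\subseteq X_b$ for all $b$. ∎

**Lemma 8.** *Trying one price takes $O(n\delta^{-2}L^2)$ steps.*

*Proof.* On $[0,K]$ we have $v\le W$, so the rounded function has $O(1/\delta)$ constant pieces. Binary search finds them in $O(L/\delta)$ steps. On each piece $\tilde U$ is linear and decreasing. This yields $P$ and describes $X$ as a union of $O(1/\delta)$ integer intervals.

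Call a buyer *large* if $\delta K\ge1$, and *small* otherwise. For any group of large buyers, the sum of their sets $X_b$ lies in $[0,\sum K_b]$. It is a union of integer intervals of length $\sum\lfloor\delta K_b\rfloor\ge\frac\delta2\sum K_b$, so it has $O(1/\delta)$ maximal intervals. We add the large buyers one at a time, forming pairwise sums of intervals, sorting and merging. Each addition takes $O(\delta^{-2}L)$ steps.

A small buyer has $X_b\subseteq[0,1/\delta]$. We add these sets along a balanced binary tree, using fast convolution of their indicator vectors. This takes $O(n\delta^{-1}L^2)$ steps.

Finally, for each of the $O(n/\delta)$ sums $s$ of the small buyers, we check whether $V-s$ is a sum of the large buyers. Tracing the stored sets backwards recovers the quantities within the same bound. ∎

The price $c_0$ and the quantities $x_b=R_b$ form a solution with $U_b\ge W_b$ for every $b$. By (4) it is $2/3$-optimal, so the test succeeds for $\beta=2/3$. By Lemma 7, the upper end of the search interval never falls below $\alpha^*$. Lemma 6 then shows that the output is $(\alpha^*-10\delta)$-optimal. There are $O(L)$ tests with $O(L/\delta)$ prices each, and Lemma 8 gives the running time. ∎

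## 6 Limits of Approximation

The following bounds concern existence, so they apply to every algorithm.

**Theorem 3.** *The following holds for subadditive utilities and either kind of Trading.*

1. *Let $0<\rho\le1+\sqrt5$ and $\alpha>\frac{2+\rho}{2+2\rho}$. There is a $\rho$-funded Market with no $\alpha$-optimal solution for any share. It is valid if $\rho<1/2$, and it can be chosen in general position for any given share.*
2. *For every $\alpha>1/2$ there are a share $\lambda<1$ and a Market in general position with no $\alpha$-optimal solution of that share.*

For $\rho=1+\sqrt5$, the bound in item 1 equals $(\sqrt5-1)/2$.

*Proof.* (1) Let $V$ be large and $A=V^{3/2}$. Asymptotic notation refers to $V\to\infty$, with constants depending only on $\rho$. The buyers are listed below.

| Buyer | Right | Money | $v(z)$ for $z>0$ | Claim |
|---|---|---|---|---|
| each of $V$ *holders* | $1$ | $2/\rho$ | $2$ | $1$ |
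| buyer 1 | $0$ | $A$ | $\rho A/2$ if $z<V$, and $\rho A$ otherwise | $V$ |
| buyer 2 | $0$ | $V$ | $\rho V$ | $1$ |

We allow each amount of Money to be increased by at most $1$, which suffices for general position. The utilities are subadditive and the Market is $\rho$-funded. For $\rho<1/2$ it is valid and satisfies $2D_b\le M_b$ for all $b$.

Suppose there is an $\alpha$-optimal solution. We claim that
$$c(V-x_1)=O(V).\tag{6}$$
If no holder receives Good, this is the budget constraint of buyer 2. If a holder with Money $M$ receives Good, then $p\le M$ and her utility is at most $M+2$. Selling her Right would give her $M+q$. As $\alpha>1/2$, we get $q\le M+4$. So $c=O(1)$, and (6) follows.

Since $cx_1\le M_1$, equation (6) gives $c=O(\sqrt V)$. Buyer 2 can thus buy one item and obtain utility $(1+\rho-o(1))V$. Without Good she has at most $V+1$. As $\alpha>1/(1+\rho)$, she must receive an item, and so $x_1<V$.

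Let $y=M_1-cx_1\le A+1$. The utility of buyer 1 is at most $y+\rho A/2$. If she can afford all $V$ items, then (6) gives
$$\frac{U_1(x_1)}{\mathrm{OPT}_1}\le\frac{y+\rho A/2}{y+\rho A-O(V)}\le\frac{2+\rho}{2+2\rho}+o(1).$$
If she cannot, then $y<c(V-x_1)=O(V)$. A single item would give her $(1+\rho/2-o(1))A$, so the ratio is at most $\frac{\rho}{2+\rho}+o(1)$. For $\rho\le1+\sqrt5$ we have $\frac\rho{2+\rho}\le\frac{2+\rho}{2+2\rho}$. Both cases contradict $\alpha$-optimality for large $V$.

(2) Let $a=\sqrt V$ and $\lambda=1-V^{-2}$. There are two buyers, each with one unit of Money. Buyer 1 owns all the Right, and has $v_1(z)=a$ for $0<z<V$ and $v_1(z)=2a$ for $z\ge V$. Buyer 2 has $v_2(z)=a$ for $z>0$. For positive quantities, the limit prices of buyer 1 are at least $V$ and those of buyer 2 are at most $1$. The Market is thus in general position.

Every solution falls into one of three cases.

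- If $c>1$, then $x_1=V$. Buyer 1 has utility at most $2a+1$, while $W_1\ge\lambda V$.
- If $c\le1$ and $x_2=0$, buyer 2 has utility $1$ and could obtain at least $a$.
- If $c\le1$ and $x_2\ge1$, buyer 1 has utility at most $a+1+cx_2\le a+2$. The quantity $V$ is feasible for her and gives at least $2a$.

In each case some buyer has at most a $1/2+o(1)$ fraction of her optimum. ∎

**Remark 1 (Theorem 1 of [2] fails for $\epsilon<1/6$).** The outcome in [2] may leave some commodities undistributed, and its comparison baskets contain at most $m$ units of Money. Neither difference affects the counterexample.

Choose $\rho<1/2$ with $\frac{2+\rho}{2+2\rho}<1-\epsilon$. Take the valid Market of item 1, and let each item of Good have its own seller. In an outcome as asserted in [2], we have $p=q$ and each trader's unspent budget is below $1$. The undistributed commodities are therefore worth less than $2V+2$. If $p>0$, no seller keeps an item of Good, since his utility would be zero. Hence the items not held by buyers add only $O(V)$ to the left side of (6).

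For a holder, comparison with $\min\{m,M+q\}$ units of Money still gives $q=O(1)$. The comparison baskets of buyers 1 and 2 use only their own Money. The rest of the proof is unchanged.

The step that fails in [2] is its Lemma 7, which takes the terminal basket to contain an optimal quantity of Good.

## 7 Effect of the Price Ratio on Frustration

The *frustration* of a buyer with $R_b>0$ is $(1-x_b/R_b)^+$. Her *potential frustration* [2] also credits her with the Good that her proceeds from Right could buy. For $c>0$ it equals $\frac pc(1-G'_b/R_b)^+$, where $G'_b$ is the quantity bought with her initial Money. The bound $1/2$ in [2] comes from $p=q$, which our algorithms do not require.

**Corollary 1.** *In every solution with $c>0$ returned in Theorem 1 or 2, potential frustration is at most $1-\lambda$. In regime (A) with ordinary Trading, a buyer with $R_b\ge1$ and $v_b(R_b)-v_b(R_b-1)>c$ has frustration less than $1-\lambda+1/R_b$.*

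*Proof.* The first statement follows from $p/c=1-\lambda$. For the second, every $k\le\lambda R_b$ has $\ell_{b,k}=\infty$ and $w_{b,k}>c$. These bids are accepted, so $x_b\ge\lfloor\lambda R_b\rfloor$. ∎

The sellers bear the cost of a larger share. For instance, in a $1$-funded Market with concave utilities no bid is capped. The price $c$ and the allocation then do not depend on $\lambda$, and raising $\lambda$ only moves Money from sellers to the owners of Right.

## 8 Conclusion

A Market with buying rights can be cleared by one selection among suitably defined bids. The resulting guarantee is best possible for concave utilities, and in the worst case for subadditive utilities in $\rho$-funded Markets with $\rho\le1/2$.

Two constants remain undetermined for subadditive utilities and equal prices of Good and Right. Over all valid Markets, including those with $2D_b>M_b$, the best guarantee lies between $4/5$ and $5/6$. Over all Markets in general position, it lies between $1/2$ and $(\sqrt5-1)/2$.

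## References

[1] A. Jedličková, M. Loebl, D. Sychrovský. Critical distribution system. arXiv:2207.00898.

[2] M. Loebl, A. Jedličková, J. Černý. Market equilibria with buying rights. arXiv:2510.26891.

[3] R. Garg, S. Kapoor. Auction algorithms for market equilibrium. *Math. Oper. Res.* 31 (2006).

[4] D. Sychrovský, J. Černý, M. Loebl. Distribution through repeated market with buying rights. arXiv:2505.17271.

[5] X. Deng, C. Papadimitriou, S. Safra. On the complexity of price equilibria. *J. Comput. Syst. Sci.* 67 (2003).

[6] R. Cole, A. Rastogi. Indivisible markets with good approximate equilibrium prices. ECCC TR07-017 (2007).

[7] F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *J. Econ. Theory* 87 (1999).

[8] T. Ezra, M. Feldman, T. Roughgarden, W. Suksompong. Pricing multi-unit markets. arXiv:1705.06623.

[9] M. Feldman, G. Shabtai, A. Wolfenfeld. Two-price equilibrium. arXiv:2112.08215.

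[10] S. Brânzei, A. Filos-Ratsikas, P. B. Miltersen, Y. Zeng. Walrasian pricing in multi-unit auctions. arXiv:1602.08719.

[11] G. N. Frederickson, D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. Syst. Sci.* 24 (1982).

[12] H. Kaplan, L. Kozma, O. Zamir, U. Zwick. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. arXiv:1802.07041.

[13] E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Polit. Econ.* 119 (2011).

[14] M. Babaioff, N. Nisan, I. Talgam-Cohen. Competitive equilibrium with generic budgets: beyond additive. arXiv:1911.09992.

[15] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22 (1975).

[16] A. Kothari, S. Suri, Y. Zhou. Interval subset sum and uniform-price auction clearing. *COCOON* (2005).
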